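# A Note on the Kantorovich Inequality for the Legendre–Fenchel Conjugate of the Product of Two Positive-Definite Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract** Xia expressed the Legendre–Fenchel conjugate of the product of two positive-definite quadratic forms as the maximum of a univariate function. We ask how well this conjugate can be approximated by a power of a single quadratic form. The best form comes from the geometric mean of the two matrices. For every bound $\kappa$ on their relative condition number, we determine the sharp constant valid in all dimensions. Equivalently, we find the sharp Kantorovich inequality for the convex envelope of the product. The constant is given by the elliptic modular function. It agrees with Kantorovich's constant in the convex range, takes integer values exactly at points given by the singular moduli, and grows like $(\log\kappa)^2/(4\pi^2)$ instead of $\sqrt\kappa/4$.

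**Keywords** Legendre–Fenchel conjugate · Quadratic form · Kantorovich inequality · Singular moduli

## 1 Introduction

Let $A,B$ be $n\times n$ positive-definite matrices, and consider

$$f(y)=\tfrac14(y^TAy)(y^TBy),\qquad f^*(x)=\sup_{y\in\mathbb R^n}\,x^Ty-f(y).$$

Hiriart-Urruty [4] asked for a formula for $f^*$. Zhao [11] gave one for convex $f$, and Xia [10] removed the convexity assumption.

**Theorem 1.1** ([10]) *For every $x\in\mathbb R^n$,*

$$f^*(x)=\max_{\alpha>0}\ 3\alpha^{1/3}\left(\frac{x^T(A+\alpha B)^{-1}x}{4}\right)^{2/3}.$$

When $A=B$, this is a power of one quadratic form. It is natural to ask how much is lost in general by using such a closed formula. A candidate comes from the geometric mean $G=B^{1/2}(B^{-1/2}AB^{-1/2})^{1/2}B^{1/2}$, namely

$$h(y)=\tfrac14(y^TGy)^2,\qquad h^*(x)=\tfrac34(x^TG^{-1}x)^{2/3}.$$

Let $\kappa(A,B)$ be the ratio of the largest to the smallest eigenvalue of $B^{-1}A$. After a change of variables, the Kantorovich inequality reads as follows.

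**Theorem 1.2** ([5]) *If $\kappa(A,B)\le\kappa$ and $\gamma=\kappa^{1/4}+\kappa^{-1/4}$, then*

$$h\le f\le\frac{\gamma^2}{4}\,h,\tag{1}$$

*and the constant is sharp.*

We study the conjugate version of (1). Let $C(\kappa)$ be the least constant such that

$$C(\kappa)^{-1/3}h^*\le f^*\le h^*\tag{2}$$

for all $n$ and all pairs with $\kappa(A,B)\le\kappa$. Equivalently, the convex envelope $f^{**}$ satisfies $h\le f^{**}\le C(\kappa)h$. Lin and Sinnamon [7] proved that $f$ is convex exactly when $\kappa(A,B)\le17+12\sqrt2$. Hence $C(\kappa)=\gamma^2/4$ in that range.

Beyond it, the constant appears to be unknown. Peregudin [9] recently described all quadratic majorants of $\sqrt f$, but his result concerns $f$ and not its envelope. The order of growth $(\log\kappa)^2$ is suggested by real interpolation, since $f^*$ and $h^*$ correspond to the norms with parameters $(\frac12,\infty)$ and $(\frac12,2)$; see [2] for these norms. The problem also reduces to a game with payoff $\operatorname{sech}(t-t')$, which is bell-shaped in the sense of Karlin [6]. His theory gives unique, finitely supported optimal strategies but, as far as we know, no formula for the value.

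In this note, we determine $C(\kappa)$ for every $\kappa$. In particular, we show that

$$\sqrt{C(\kappa)}=\frac{\log(256\kappa)}{2\pi}+O(\kappa^{-1/2})\qquad(\kappa\to\infty),$$

and that $C(\kappa)$ equals the integer $N$ at a point given by the $N$th singular modulus. The Lin–Sinnamon threshold is the case $N=2$. We also find the least dimension in which the constant is attained, and we show that no other matrix does better than $G$.

## 2 Main Result

Clearly $C(1)=1$. Fix $\kappa>1$, and put $r=\kappa^{1/4}$ and $I=[1/r,r]$. For a finite positive measure $w$ on $I$, let

$$\Phi_w(s)=\int_I\frac{2s\mu}{s^2+\mu^2}\,dw(\mu),\qquad M=\sup\{w(I):\ \Phi_w\le1\text{ on }(0,\infty)\}.\tag{3}$$

For $w\neq0$, the function $\Phi_w$ is odd and vanishes at $0$ and $\infty$. It increases on $(0,1/r)$ and decreases on $(r,\infty)$, and $\operatorname{Re}\Phi_w(s)$ has the sign of $\operatorname{Re}s$.

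Suppose $\kappa(A,B)\le\kappa$. Replacing $(A,B)$ by $(tA,B/t)$ changes neither $f$ nor $G$. After such a scaling, there is a nonsingular $S$ with

$$S^TAS=\operatorname{Diag}(\mu_1,\dots,\mu_n),\qquad S^TBS=\operatorname{Diag}(\mu_1^{-1},\dots,\mu_n^{-1}),\qquad \mu_k\in I.$$

Since the geometric mean commutes with congruence, $S^TGS$ is the identity.

**Lemma 2.1** *Let $z=S^Tx$ and $w=\sum_k z_k^2\delta_{\mu_k}$. Then*

$$f^*(x)=\tfrac34\Big(\max_{s>0}\Phi_w(s)\Big)^{2/3},\qquad h^*(x)=\tfrac34\,w(I)^{2/3}.\tag{4}$$

*Proof* We have $x^T(A+s^2B)^{-1}x=\Phi_w(s)/(2s)$ and $x^TG^{-1}x=z^Tz$. Apply Theorem 1.1 with $\alpha=s^2$. $\square$

The finiteness and uniqueness assertions of the next lemma are instances of Karlin's theory [6]. We include the zero-counting proof because, for this kernel, it yields the functional equation (5).

**Lemma 2.2** *The supremum $M$ is attained by exactly one measure $w$. It is invariant under $s\mapsto1/s$ and consists of finitely many atoms, $j$ say, including $r$ and $1/r$. There is a measure $\nu$ on $I$ with the same invariance and mass, consisting of $l=j-1+\varepsilon$ atoms with $\varepsilon\in\{0,1\}$, such that*

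$$X(s)=\Phi_w(s),\qquad Y(s)=\Phi_\nu(-is)$$

*satisfy $Y(i/r)=1$ and*

$$(1-X^2)(1-Y^2)=1-\rho(s),\qquad \rho(s)=\frac{r^2+r^{-2}+s_0^2+s_0^{-2}}{r^2+r^{-2}+s^2+s^{-2}}.\tag{5}$$

*Here $|s_0|=1$ and $0\le\arg s_0\le\pi/2$. Moreover:*

- *if $\varepsilon=0$, then $s_0\ne i$, $X(s_0)=1$ and $Y(s_0)\ne\pm1$;*
- *if $\varepsilon=1$, then $s_0\ne1$, $Y(s_0)=1$ and $X(s_0)\ne\pm1$.*

*Proof* The minimax theorem for a continuous kernel on $I\times I$ gives measures $w,\nu$ of equal mass with $\Phi_w\le1\le\Phi_\nu$ on $I$. By averaging, we may take both invariant under $s\mapsto1/s$. By monotonicity, $\Phi_w\le1$ on $(0,\infty)$. Every $w'$ admissible in (3) satisfies

$$w'(I)\le\int\Phi_\nu\,dw'=\int\Phi_{w'}\,d\nu\le\nu(I).$$

So the common mass is $M$. For every maximizer $w'$, we have $\Phi_\nu=1$ on $\operatorname{supp}w'$ and $\Phi_{w'}=1$ on $\operatorname{supp}\nu$. By analyticity, these supports are finite.

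Let $t_1,\dots,t_j$ be the atoms of $w$ and $s_1,\dots,s_l$ those of $\nu$. The rational functions $1-\Phi_w$ and $1-\Phi_\nu$ have $2j$ and $2l$ zeros, respectively. Each $s_k$ is a multiple zero of the first, so $l\le j$. Each $t_k$ interior to $I$ is a multiple zero of the second, which also vanishes somewhere in $(0,1/r]$ and somewhere in $[r,\infty)$. If all $t_k$ were interior, we would get $2l\ge2j+2$. Hence $r$ and $1/r$ are atoms of $w$, and $l\ge j-1$. In particular, $Y(i/r)=\Phi_\nu(1/r)=1$.

For uniqueness, apply this count to the average of $w$, another maximizer $w'$, and the image of $w'$ under inversion. It shows that $w$ and $w'$ together have at most $l+1$ atoms. So $(\Phi_w-\Phi_{w'})/s$ is a rational function of $s^2$ whose numerator has degree at most $l$. It has $l$ multiple zeros $s_k^2$, and therefore $w'=w$.

The zeros found above give

$$1-\Phi_w=T^{1-\varepsilon}\,\frac{\prod_k(s-s_k)^2}{\prod_k(s^2+t_k^2)},\qquad 1-\Phi_\nu=\frac{T^{\varepsilon}\,\prod_k(s-t_k)^2}{(s-r)(s-1/r)\prod_k(s^2+s_k^2)},\tag{6}$$

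where $T$ is a real monic quadratic. Since $\prod s_k=\prod t_k=1$, evaluation at $0$ gives $T(0)=1$. The inequalities $\Phi_w\le1\le\Phi_\nu$ on $I$ give $T(1)\ge0$. The zeros of $T$ have positive real part, because $\Phi_w$ or $\Phi_\nu$ equals $1$ there. Hence they are $e^{\pm i\psi}$ with $0\le\psi<\pi/2$.

Put $s_0=e^{i\psi}$ if $\varepsilon=0$ and $s_0=ie^{-i\psi}$ if $\varepsilon=1$. Multiply the first identity in (6) at $\pm s$ by the second at $\pm is$. The products over the atoms cancel, leaving

$$(1-X^2)(1-Y^2)=\frac{(s^2-s_0^2)(s^2-s_0^{-2})}{(s^2+r^2)(s^2+r^{-2})},$$

which is (5). The last assertions follow from (6), since the function there without the factor $T$ has only real zeros. $\square$

For fixed $s$, Eq. (5) defines an elliptic curve. We use standard facts on elliptic functions from [8, Chaps. 19 and 22]. Write

$$K(\rho)=\int_0^{\pi/2}\frac{dt}{\sqrt{1-\rho\sin^2t}},\qquad K'(\rho)=K(1-\rho),\qquad \widehat K(\rho)=\rho^{-1/2}K(1/\rho).$$

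Values on the real axis are limits from $\operatorname{Im}\rho>0$, where

$$K=\widehat K+iK'.\tag{7}$$

Jacobi's functions have parameter $\rho$ unless another one is shown. For $0<a\le1\le b$ with $a<b$, put $d\sigma=|(\rho-a)(\rho-b)|^{-1/2}d\rho$ and

$$F(a,b)=l\int_a^bK'\,d\sigma-\varepsilon\int_1^bK'\,d\sigma-\int_b^\infty\widehat K\,d\sigma.\tag{8}$$

**Lemma 2.3** *For $a=\rho(1)$ and $b=\rho(i)$,*

$$F(a,b)=0,\qquad \pi M=2\sqrt{ab}\ \frac{d}{dt}\Big|_{t=1}F\big(1+t(a-1),\,1+t(b-1)\big).\tag{9}$$

*Proof* The function $\rho$ maps the quarter disc $U=\{|s|<1,\ 0<\arg s<\pi/2\}$ conformally onto the upper half-plane. We split the positively oriented boundary as follows.

| Piece | Path of $s$ | Range of $\rho$ |
|---|---|---|
| $L_1$ | segment from $0$ to $1$ | $(0,a)$ |
| $L_2$ | arc from $1$ to $i$ | $(a,b)$ |
| $L_3$ | segment from $i$ to $i/r$ | $(b,\infty)$ |
| $L_4$ | segment from $i/r$ to $0$ | $(-\infty,0)$ |

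Note that $\rho(s_0)=1$. On $\overline U$, away from poles, $X$ and $Y$ have nonnegative real parts. Both are real on $L_2$, and $\operatorname{Re}X=0$ on $L_3$.

*Step 1: Uniformization.* For $\rho\ne0,1$, the equations

$$X=\sqrt\rho\,\operatorname{cd}v,\qquad Y=\sqrt\rho\,\operatorname{sn}v\tag{10}$$

identify $\mathbb C/(4K\mathbb Z+2iK'\mathbb Z)$ with the smooth curve (5) in $\mathbb P^1\times\mathbb P^1$. Take $\sqrt\rho>0$ on $L_1$.

Near $s=0$, the quotients $X/\sqrt\rho$ and $iY/\sqrt\rho$ are real power series in $s^2$ with positive constant terms. At $\rho=0$ we have $\operatorname{cd}=\cos$ and $\operatorname{sn}=\sin$. The implicit function theorem therefore gives a holomorphic solution $v(s)$ of (10) near $0$. It is purely imaginary for real $s^2$, and $iv(0)>0$.

Where $\rho\ne0,1,\infty$, the solutions of (10) are locally holomorphic in $s$ and differ by periods. So $v$ continues analytically to $\overline U\setminus\{s_0,i/r\}$, and $\operatorname{Re}v=0$ on $L_1\cup L_4$ by the identity theorem.

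On $L_1$, Jacobi's imaginary transformation gives

$$\sqrt\rho\,\tan\operatorname{am}(iv\,|\,1-\rho)=iY=\sum_k\nu(\{s_k\})\frac{2s_ks}{s_k^2-s^2}.$$

The right side increases between its poles, and $\lfloor l/2\rfloor$ of these lie in $(0,1)$. At $s=1$ it has a pole if $l$ is odd and a zero if $l$ is even. The amplitude starts in $(0,\pi/2)$, so it tends to $l\pi/2$. Thus $v\to-ilK'$ as $s\to1$ along $L_1$.

*Step 2: Boundary values.* For $0<\rho<1$, the mapping properties of $\operatorname{sn}v$ and $\operatorname{cd}v=\operatorname{sn}(v+K)$ give three facts about (10).

(a) If $\operatorname{Re}X\ge0$ and $\operatorname{Re}Y\ge0$, then $\operatorname{Re}v/\operatorname{Re}K\in[0,1]+4\mathbb Z$.

(b) If $\operatorname{Re}X=0$, then $\operatorname{Re}v/\operatorname{Re}K$ is an odd integer.

(c) If $X$ and $Y$ are real, then $\operatorname{Im}v/K'$ is an integer.

They also hold for $\rho>1$. In that case $Y=\operatorname{sn}(\sqrt\rho\,v\,|\,1/\rho)$ and $X=\sqrt\rho/\operatorname{cd}(\sqrt\rho\,v\,|\,1/\rho)$, with quarter periods $\widehat K=\operatorname{Re}K$ and $iK'$ in $v$. By (a) and continuity, $0\le\operatorname{Re}v\le K$ along the boundary from $0$ to $s_0$.

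We claim that $v-\varepsilon K$ is holomorphic at $s_0$. Put $(u,Z_1,Z_2)=(v,Y,X)$ if $\varepsilon=0$, and $(u,Z_1,Z_2)=(K-v,X,Y)$ if $\varepsilon=1$. In both cases,

$$Z_1=\sqrt\rho\,\operatorname{sn}u,\qquad Z_2=\sqrt\rho\,\operatorname{cd}u,\qquad Z_1(s_0)\ne\pm1,\qquad Z_2(s_0)=1.$$

At $\rho=1$ we have $\operatorname{cd}=1$ and $\operatorname{sn}=\tanh$. The latter is an unramified map onto $\mathbb P^1\setminus\{\pm1\}$, so the first equation has a holomorphic solution $u_0$ near $s_0$. It also solves the second, whose two sides have equal squares and both equal $1$ at $s_0$. Hence $u-u_0=4mK+2im'K'$ for some integers $m,m'$.

Let $s\to s_0$ along the boundary with $\rho<1$. Then $K\to\infty$ and $\operatorname{Re}u/K\in[0,1]$, so $m=0$. Since $K'$ is holomorphic at $\rho=1$, the claim follows. This argument includes the cases $s_0=1$ and $s_0=i$.

By the claim, $\operatorname{Re}v/\operatorname{Re}K\to\varepsilon$ on both sides of $s_0$. By (a), this ratio stays in $[0,1]$ up to $i/r$, and by (b) it equals $1$ on $L_3$. By (c) and (7), the continuous function $\operatorname{Im}(v-\varepsilon K)/K'$ is integer-valued on $\overline{L_2}$, and it equals $-l$ at $s=1$. Altogether,

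$$\begin{aligned}
\operatorname{Re}v&=0&&\text{on }L_1\cup L_4,\\
\operatorname{Im}v&=-lK'+\varepsilon K'\,\mathbf 1_{\{\rho>1\}}&&\text{on }L_2,\\
\operatorname{Re}v&=\widehat K&&\text{on }L_3.
\end{aligned}\tag{11}$$

*Step 3: An integral of the second kind.* The function $E(v)=\int_0^v\operatorname{cn}^2t\,dt$ is odd and meromorphic in $v$. The formulas for the derivatives of $K$ and $K'$ give

$$E(v+\omega)=E(v)+D\omega\quad\text{for }\omega\in2K\mathbb Z+2iK'\mathbb Z,\qquad D=2(1-\rho)\frac{d}{d\rho}.$$

Let $g(s)=E(v(s))$, with parameter $\rho(s)$. For real $\rho$ we have $E(\bar v)=\overline{E(v)}$, and each line of (11) says that $v+\bar v$ or $v-\bar v$ is such an $\omega$. Therefore $g$ satisfies (11) with $K'$ and $\widehat K$ replaced by $DK'$ and $D\widehat K$.

We need the behavior of $v$ and $g$ at three kinds of boundary points.

- The poles of $g$ are those of $Y$, namely the atoms $s_k\le1$. There $v\in iK'+2iK'\mathbb Z$, and $\rho E(v)$ and $\sqrt\rho\operatorname{sn}v$ both have residue $1$ in $v$. So $\rho g-Y$ is holomorphic at $s_k$, and $\rho g\,ds/s$ has a simple pole with residue $i\nu(\{s_k\})$.

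- At $s_0$ there is no further singularity if $\varepsilon=0$. If $\varepsilon=1$, then $v$ grows logarithmically. The function $g=DK-(1-\rho)\int_0^u\operatorname{sd}^2t\,dt$ is then bounded, since $DK$ is bounded and $\operatorname{sd}=\sinh$ at $\rho=1$.

- At $i/r$, both $X$ and $\rho$ have simple poles, and $Y=1$. Put
$$\eta=\int_0^{-1/X}\frac{dt}{\sqrt{(1-t^2)(1-\rho t^2)}}=O(1/|\rho|).$$
Then $K+iK'+\eta$ solves (10), since the right sides become $-1/\operatorname{sn}\eta=X$ and $\operatorname{dc}\eta$, which tends to $1$. So $v=\omega+\eta$ and $g=D\omega+O(1/|\rho|)$ for a fixed integer combination $\omega$ of $K$ and $iK'$. Both are $O(|\rho|^{-1/2}\log|\rho|)$.

*Step 4: Cauchy's theorem.* Integrate $\rho v\,ds/s$ and $\rho g\,ds/s$ around $\partial U$, indented at these points, and take real parts. The pieces $L_1$ and $L_4$ contribute nothing. From (5),

$$\rho\,\frac{ds}{s}=\frac i2\sqrt{ab}\,d\sigma\ \text{ on }L_2,\qquad \rho\,\frac{ds}{s}=-\frac12\sqrt{ab}\,d\sigma\ \text{ on }L_3.$$

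For $v$, the indentations contribute nothing in the limit, so (11) gives $F(a,b)=0$.

For $g$, an atom $s_k<1$ contributes $\pi\nu(\{s_k\})$, and the corner $s=1$ contributes $\frac\pi2\nu(\{1\})$. By the symmetry of $\nu$, these add up to $\pi M/2$. Hence $\pi M=-\sqrt{ab}\,F_D$, where $F_D$ is (8) with $D$ applied to $K'$ and $\widehat K$. Finally, the dilation $\rho\mapsto1+t(\rho-1)$, applied also to $a$ and $b$, preserves $d\sigma$, and its generator is $-D/2$. This gives the second identity in (9). $\square$

Next we evaluate the integrals. Let $0<|\lambda|<1$ and $\operatorname{Im}\lambda\ge0$. Put $\tau=iK(1-\lambda)/K(\lambda)$, taking the limit from $\operatorname{Im}\lambda>0$ when $\lambda<0$. Then $0\le\operatorname{Re}\tau\le1$, and $\lambda=\lambda(\tau)$ is the elliptic modular function. With $q=e^{i\pi\tau}$, define

$$\Theta(\tau)=\Big(\sum_{m\in\mathbb Z}(-1)^mq^{m^2}\Big)^4=1-8q+24q^2-\cdots.$$

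We recall from [1] that

$$\lambda=16q+O(q^2),\qquad \frac{d\log\lambda}{d\tau}=i\pi\Theta,\qquad(1-\lambda)K(\lambda)^2=\frac{\pi^2}{4}\Theta.$$

**Lemma 2.4** *For such $\lambda$, let $W=\frac{\pi^2}{4}|\Theta(\tau)|$ and*

$$a=\frac{(1-|\lambda|)^2}{|1-\lambda|^2},\qquad b=\frac{(1+|\lambda|)^2}{|1-\lambda|^2}.\tag{12}$$

*Then*

$$\int_a^bK'\,d\sigma=2W,\qquad\int_1^bK'\,d\sigma=2W(1-\operatorname{Re}\tau),\qquad\int_b^\infty\widehat K\,d\sigma=W|\tau|^2.$$

*Proof* By continuity we may assume $\operatorname{Im}\lambda>0$. Let $P,Q$ be the Legendre functions of degree $-\frac12$, so that $K'(\rho)=\frac\pi2P(2\rho-1)$ and $\widehat K(\rho)=Q(2\rho-1)$. We use the classical product formulas ([8, §14.18], [3])

$$\pi P(\cos\phi_1)P(\cos\phi_2)=\int_0^\pi P(\cos\phi_1\cos\phi_2+\sin\phi_1\sin\phi_2\cos t)\,dt,\tag{13}$$

$$Q(\zeta_1)Q(\zeta_2)=\int_0^\infty Q\Big(\zeta_1\zeta_2+\sqrt{\zeta_1^2-1}\sqrt{\zeta_2^2-1}\,\cosh t\Big)\,dt.\tag{14}$$

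They hold for $\phi_1,\phi_2>0$ with $\phi_1+\phi_2<\pi$, and for $\zeta_1,\zeta_2>1$.

The point $\zeta=(1+\lambda)/(1-\lambda)$ lies in the open first quadrant, and

$$2a-1=|\zeta|^2-|\zeta^2-1|,\qquad 2b-1=|\zeta|^2+|\zeta^2-1|.$$

The identity $K(\lambda/(\lambda-1))=\sqrt{1-\lambda}\,K(\lambda)$ and (7) give

$$\tfrac{\pi^2}{4}|P(\zeta)|^2=W,\qquad Q(\zeta)=-\tfrac{i\pi}{2}\tau P(\zeta),\qquad P(-\zeta)=i(1-\tau)P(\zeta).$$

The function $P$ is holomorphic off $(-\infty,-1]$, and its argument in (13) runs over the segment with endpoints $\cos(\phi_1\pm\phi_2)$. Suppose that the real parts of $\phi_1,\phi_2$ satisfy the stated inequalities and that $\operatorname{Im}\phi_1=\pm\operatorname{Im}\phi_2$. Then both endpoints avoid the cut and one of them is real, so the segment avoids the cut. Hence (13) persists by analytic continuation.

Write $\zeta=\cos\phi_1$ with $0<\operatorname{Re}\phi_1<\pi/2$. The choice $\phi_2=\bar\phi_1$ gives the first integral. The choice $\phi_2=\pi-\bar\phi_1-\delta$, with $\delta\downarrow0$, gives

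$$\pi P(\zeta)\overline{P(-\zeta)}=\frac2\pi\int_a^bK(\rho\pm i0)\,d\sigma$$

for one of the two signs. Passing to the limit is allowed because the singularity is logarithmic. Taking absolute values of imaginary parts gives the second integral.

Finally, (14) continues to $\zeta_1=\zeta$, $\zeta_2=\bar\zeta$. Indeed, both sides are then real-analytic in $\zeta$ on $\{\operatorname{Re}\zeta>0\}\setminus(0,1]$, and they agree near $(1,\infty)$. This gives the third integral. $\square$

For $N\ge1$, let $\varepsilon_N\in\{0,1\}$ be the parity of $N$, and put

$$\tau_N=\varepsilon_N+i\sqrt N,\qquad\kappa_N=|\lambda(\tau_N)|^{-2}.$$

The singular modulus $k_N$ is defined by $k_N^2=\lambda(i\sqrt N)$. Thus $\kappa_N=k_N^{-4}$ for even $N$, and $\kappa_N=(k_N^{-2}-1)^2$ for odd $N$. For $N\ge2$, the circular arc

$$\Gamma_N=\{\tau:\ |\tau-\varepsilon_N|^2=N,\ \ 0\le\operatorname{Re}\tau\le1,\ \ \operatorname{Im}\tau>0\}$$

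rises from $\tau_{N-1}$ to $\tau_N$. These arcs form a zigzag path $\Gamma$ from $1+i$ to $i\infty$.

**Lemma 2.5** *Along $\Gamma$, $|\lambda(\tau)|$ decreases strictly from $1$ to $0$.*

*Proof* We have $\lambda(1+i)=-1$ and $\lambda(i\infty)=0$. In the interior of $\Gamma_N$, write $\tau-\varepsilon_N=\xi+i\eta$. Then

$$\frac{d\log|\lambda|}{d\eta}=-\pi\Big(\operatorname{Re}\Theta-\frac\eta\xi\operatorname{Im}\Theta\Big).$$

We show that the bracket is positive. By Jacobi's four-square theorem, the coefficient of $q^m$ in $\Theta$ has modulus at most $8m^2$ for $m\ge1$. Also $|\operatorname{Im}q^m|\le m|q|^m|\sin\pi\xi|$.

If $N\ge3$, then $\eta\ge\sqrt2$, and the bracket is at least

$$1-\sum_{m\ge1}8m^2(1+\pi m\eta)e^{-\pi m\eta}>0.4.$$

If $N=2$, then $0<\xi<1$ and $\eta>1$. So $\operatorname{Re}\Theta\ge1-\sum_{m\ge1}8m^2e^{-\pi m}>0$, and

$$-\operatorname{Im}\Theta\ge8|q|\sin(\pi\xi)\Big(1-\sum_{m\ge2}m^3e^{-\pi(m-1)}\Big)>0.\qquad\square$$

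In particular, $1=\kappa_1<\kappa_2<\cdots\to\infty$. We can now state the main result.

**Theorem 2.1** *Let $N\ge2$ and $\kappa_{N-1}<\kappa\le\kappa_N$. Let $\tau$ be the unique point of $\Gamma_N$ with $|\lambda(\tau)|=\kappa^{-1/2}$. Then the sharp constant in (2) is*

$$C(\kappa)=\left(\frac{\operatorname{Im}\big[(\tau-\varepsilon_N)\,\Theta(\tau)\big]}{|\Theta(\tau)|}\right)^2.\tag{15}$$

*Moreover:*

(i) *$C$ is strictly increasing, and $C(\kappa_N)=N$ for every $N\ge1$.*

(ii) *$\sqrt{C(\kappa)}=\frac1{2\pi}\log(256\kappa)+O(\kappa^{-1/2})$ as $\kappa\to\infty$.*

(iii) *Equality on the left of (2) holds at some $x\ne0$, for some $n\times n$ pair with $\kappa(A,B)\le\kappa$, if and only if $n\ge\lfloor N/2\rfloor+1$.*

*Proof* Every measure on $I$ consisting of at most $n$ atoms arises in Lemma 2.1 from a pair of diagonal matrices. By Lemma 2.2, therefore, $C(\kappa)=M^2$, and equality is possible exactly when $n\ge j$.

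Let $a=\rho(1)$ and $b=\rho(i)$. Then $a\le1\le b$ and $\sqrt{b/a}=(1+r^{-2})/(1-r^{-2})$. Hence there is a $\lambda$ with $\operatorname{Im}\lambda\ge0$ and $|\lambda|=r^{-2}=\kappa^{-1/2}$ that satisfies (12). Let $\tau$ correspond to it. By Lemma 2.4,

$$F(a,b)=W\big(2l-\varepsilon-|\tau-\varepsilon|^2\big).\tag{16}$$

The first identity in (9) now gives $\tau\in\Gamma_{2l-\varepsilon}$.

The point $\tau$ is not the lower endpoint of this arc. For $\varepsilon=0$, that would give $\lambda<0$, hence $b=1$ and $s_0=i$. For $\varepsilon=1$, it would give $\lambda>0$, hence $a=1$ and $s_0=1$. Both are excluded by Lemma 2.2. By Lemma 2.5, $\tau$ is the point in the statement and $N=2l-\varepsilon$. Thus $\varepsilon=\varepsilon_N$ and $j=\lfloor N/2\rfloor+1$, which proves (iii).

With $l$ and $\varepsilon$ fixed, (16) holds for every $\lambda$ allowed in Lemma 2.4. Replacing $\lambda$ by $t\lambda$ in (12) multiplies both $a-1$ and $b-1$ by $t|1-\lambda|^2/|1-t\lambda|^2$. The derivative of this factor at $t=1$ is

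$$\frac{1-|\lambda|^2}{|1-\lambda|^2}=\sqrt{ab}.$$

So the second identity in (9) says that $\pi M$ is twice the derivative of (16) along $t\lambda$ at $t=1$. There the bracket in (16) vanishes and $d\tau/dt=1/(i\pi\Theta)$. Consequently,

$$\pi M=-4W\operatorname{Re}\frac{\overline{\tau-\varepsilon}}{i\pi\Theta}=\pi\,\frac{\operatorname{Im}[(\tau-\varepsilon)\Theta]}{|\Theta|},$$

which proves (15).

The maximizer in (3) remains admissible for a larger $r$, but it is no longer optimal, because it has no atoms at the new endpoints. So $C$ is strictly increasing. At $\tau_N$ the number $q$ is real and $\Theta>0$, so (15) equals $N$. This proves (i).

Finally, $\arg\Theta=O(|q|)$ gives $M=\operatorname{Im}\tau+O(|q|)$, while

$$\kappa^{-1/2}=|\lambda|=16e^{-\pi\operatorname{Im}\tau}\big(1+O(|q|)\big).$$

This proves (ii). $\square$

*Remark 1* The first pieces of $C$ can also be read directly from (6), which gives an independent check. Put $u=s+1/s$. Equal atoms at $t$ and $1/t$, of total mass $m$, contribute $m\beta u/(u^2+\beta^2-4)$ to $\Phi$, where $\beta=t+1/t$. For $N=2,3,4,5$, the function in (6) without the factor $T$ has the form

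$$\frac{u-\gamma}{u},\qquad\frac{(u-\beta)^2}{u^2+\gamma^2-4},\qquad\frac{(u-\gamma)(u-2)}{u^2+\beta^2-4},\qquad\frac{(u-2)(u-\beta)^2}{u(u^2+\gamma^2-4)},$$

respectively. The oddness of $\Phi$ determines $\beta$, and partial fractions give the mass:

| $N$ | Range of $\gamma=\kappa^{1/4}+\kappa^{-1/4}$ | $C(\kappa)$ |
|---|---|---|
| 2 | $(2,\ 2\sqrt2\,]$ | $\gamma^2/4$ |
| 3 | $(2\sqrt2,\ 4]$ | $4-16/\gamma^2$ |
| 4 | $(4,\ 6]$ | $1+\gamma/2$ |
| 5 | $(6,\ 4+2\sqrt5\,]$ | $(3\gamma-2)^2/(\gamma+2)^2$ |

The breakpoints agree with the classical values of $k_2,\dots,k_5$ in [1]. In particular, $\kappa_2=17+12\sqrt2$. For $\kappa=10^8$, Theorem 2.1 gives $C\approx14.5$, whereas the constant in (1) exceeds $2500$.

As an application, we show that (2) cannot be improved by choosing another quadratic form. By (4), $(f^*)^{3/4}$ is a maximum of Euclidean norms, so it is a norm.

**Theorem 2.2** *Suppose that, for some positive-definite $H$ and some $d\ge1$,*

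$$d^{-1/3}\cdot\tfrac34(x^THx)^{2/3}\le f^*(x)\le\tfrac34(x^THx)^{2/3}\qquad\text{for all }x.$$

*Then the same inequalities hold with $H=G^{-1}$. Consequently, the largest Banach–Mazur distance between the norm $(f^*)^{3/4}$ and the Euclidean norm, over all $n$ and all pairs with $\kappa(A,B)\le\kappa$, is exactly $C(\kappa)^{1/4}$.*

*Proof* Use the coordinates $z=S^Tx$, and write $x^THx=z^T\widetilde Hz$ and $\varphi(z)=(\frac43f^*(x))^{3/2}$. The assumption becomes

$$d^{-1/2}z^T\widetilde Hz\le\varphi(z)\le z^T\widetilde Hz.$$

By (4), $\varphi$ equals $1$ at each coordinate vector, so $\widetilde H_{kk}\ge1$. Also, $\varphi$ is invariant under sign changes of the coordinates. Averaging the left inequality over these changes gives

$$\varphi(z)\ge d^{-1/2}\sum_k\widetilde H_{kk}z_k^2\ge d^{-1/2}z^Tz.$$

Together with $\varphi(z)\le z^Tz$, this proves the first assertion. The Banach–Mazur distance is the fourth root of the least admissible $d$, so the second assertion follows from Theorem 2.1. $\square$

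## 3 Conclusion

Starting from Xia's formula [10], we have found the sharp dimension-free Kantorovich inequality for the conjugate, and for the convex envelope, of the product of two positive-definite quadratic forms. The classical constant is the first of infinitely many pieces, and the convexity threshold of [7] is the first of a sequence of breakpoints given by singular moduli. The proof also gives the exact value $C(\kappa)^{-1/2}$ of the game with payoff $\operatorname{sech}(t-t')$ on an interval of length $\frac12\log\kappa$.

We leave two questions open. One is the sharp constant in a fixed dimension $n$ below the bound in Theorem 2.1(iii). The other is whether a similar formula holds when the two quadratic forms are raised to unequal powers.

## References

[1] Borwein, J.M., Borwein, P.B.: Pi and the AGM. Wiley, New York (1987)

[2] Chandler-Wilde, S.N., Hewett, D.P., Moiola, A.: Interpolation of Hilbert and Sobolev spaces: quantitative estimates and counterexamples. *Mathematika* **61**, 414–443 (2015)

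[3] Durand, L.: Nicholson-type integrals for products of Gegenbauer functions and related topics. In: Askey, R.A. (ed.) Theory and Application of Special Functions, pp. 353–374. Academic Press, New York (1975)

[4] Hiriart-Urruty, J.B.: Potpourri of conjectures and open questions in nonlinear analysis and optimization. *SIAM Rev.* **49**, 255–273 (2007)

[5] Kantorovich, L.V.: Functional analysis and applied mathematics (in Russian). *Uspekhi Mat. Nauk* **3**(6), 89–185 (1948)

[6] Karlin, S.: On games described by bell shaped kernels. In: Contributions to the Theory of Games III. Ann. of Math. Stud. 39, pp. 365–391. Princeton University Press, Princeton (1957)

[7] Lin, M., Sinnamon, G.: A condition for convexity of a product of positive definite quadratic forms. *SIAM J. Matrix Anal. Appl.* **32**, 457–462 (2011)

[8] Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (eds.): NIST Handbook of Mathematical Functions. Cambridge University Press, Cambridge (2010)

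[9] Peregudin, A.: Sharp quadratic majorants of weighted power means of quadratic forms. arXiv:2609.39921 (2026)

[10] Xia, Y.: A note on Legendre–Fenchel conjugate of the product of two positive-definite quadratic forms. *J. Oper. Res. Soc. China* **1**, 333–338 (2013)

[11] Zhao, Y.B.: The Legendre–Fenchel conjugate of the product of two positive-definite quadratic forms. *SIAM J. Matrix Anal. Appl.* **31**(4), 1792–1811 (2010)
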